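# Sharp Limits on Distance Overshoot for Modular Stabilization of the Unicycle under Angular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular feedback in polar coordinates parks the unicycle while confining its angles and never increasing its distance to the target. We determine how far the angular barriers can be tightened, and at what cost. We consider static feedback that is either range-free, and possibly discontinuous, or locally Lipschitz up to zero range. For a class of angular constraint sets, we give an integral formula for the infimal worst-case overshoot of the distance. The class contains every open convex neighborhood of the origin on which the line-of-sight angle lies in $(-\pi,\pi)$. When finite, the infimum is approached by smooth modular laws with strict control Lyapunov functions (CLFs). For the heading constraint $|\theta|<\alpha<\pi/4$ it equals $1/\sin 2\alpha$, whereas a three-mode hybrid law brings the overshoot arbitrarily close to one. We also characterize the sets in the class on which continuous static feedback can avoid overshoot altogether.

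## I. Introduction

Brockett's condition [2] forbids asymptotic stabilization of the unicycle by continuous static feedback in Cartesian coordinates. The obstruction disappears in polar coordinates, which consist of the distance $\rho$, the polar angle $\delta$, and the line-of-sight (LoS) angle $\gamma$. This paper shows that a quantitative obstruction remains there once the angles are constrained.

Early polar designs include [3], [4], and Restrepo et al. [5] supply a global strict CLF. Todorovski, Kim, and Krstić [1] build a modular framework around the velocity law $v=k_1\rho\cos\gamma$. Their angular closed loop does not involve $\rho$, their barrier CLFs confine the angles to $(-\pi,\pi)$, and the distance never increases. Later work adds forwarding designs [6], nonmodular exponential stabilizers and a curb constraint [7], and other vehicles [8], [9]. These constructions do not say whether the three properties survive under tighter barriers, such as one that keeps the heading near its target value.

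The known limitations are of other kinds. Kvalheim and Koditschek [10] give topological conditions that rule out certain safety tasks. For planned paths, the nonholonomic constraint costs nothing in terms of open state constraints [11], although clearance can be lost when reversals are limited [12]. We know of no earlier sharp bound on the transient of polar feedback under angular constraints.

In this work, we compute the infimal distance overshoot on a class of constraint sets (Theorems 1 and 2). The lower bound holds for all range-free static laws and for all static laws that are locally Lipschitz up to $\rho=0$, with no limit on inputs or reversals. We then identify the sets in this class to which the framework of [1] extends unchanged (Theorem 3). In a heading corridor, the bound diverges as the corridor narrows, yet a relay removes it (Theorem 4).

Comparing planar trajectories by Green's theorem is Miele's method [13], and steering by enclosed area is standard in nonholonomic planning [14]. The new ingredient is that modularity prevents the angular trajectory from crossing itself, which fixes the sign of the area. The sign argument in Theorem 3 is in the spirit of Sontag and Sussmann [15]. Logic-based control of nonholonomic systems appears in [16], and [17] uses resets to beat an overshoot limit of linear feedback.

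## II. Modular Feedback under Angular Constraints

The unicycle is $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=\omega$. Let $x=-\rho\cos\delta$, $y=-\rho\sin\delta$, and $\gamma=\delta-\theta$, with real-valued angles. Setting $v=\rho u$ and $\omega=u\sin\gamma+\tilde\omega$ gives

$$\dot\rho=-\rho u\cos\gamma,\qquad \dot\delta=u\sin\gamma,\qquad \dot\gamma=-\tilde\omega. \tag{1}$$

Wherever $\sin\gamma\neq0$,

$$\frac{d}{dt}\ln\rho=-\dot\delta\cot\gamma. \tag{2}$$

System (1) is unchanged when $\delta,\gamma,\tilde\omega$ all change sign. We call this the mirror symmetry, and we write $q=(\delta,\gamma)$.

*a) State spaces and stability definitions.* Let $\Omega\subset\mathbb R^2$ be an open connected set containing the origin, and let $\mathcal S_\Omega=\{\rho>0\}\times\Omega$. A function is *proper* if its sublevel sets are compact subsets of its domain. Fix a continuous, positive definite, proper function $|q|_\Omega$ on $\Omega$. Solutions are locally absolutely continuous and satisfy (1) almost everywhere.

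**Definition 1.** A static feedback $(u,\tilde\omega)(\rho,q)$ is *stabilizing on $\mathcal S_\Omega$* if a solution exists from every state in $\mathcal S_\Omega$, all maximal solutions are defined and remain in $\mathcal S_\Omega$ for $t\ge0$, and, for some $\beta\in\mathcal{KL}$, they satisfy

$$\rho(t)+|q(t)|_\Omega\le\beta(\rho_0+|q_0|_\Omega,\,t).$$

The feedback is *range-free* if $(u,\tilde\omega)$ does not depend on $\rho$. No continuity is required in this case. It is *regular* if $(u,\tilde\omega)$ is locally Lipschitz on $\{\rho\ge0\}\times\Omega$.

This is the stability notion of [1], whose laws are all range-free. The nonmodular backstepping laws of [7, Thms. 1 and 2] are regular.

**Definition 2.** The set $\Omega$ is *admissible* if

$$\Omega=\{\delta\in I,\ g_-(\delta)<\gamma<g_+(\delta)\},$$

where $I$ is an open interval, the functions $g_\pm:I\to[-\pi,\pi]$ are continuous with $g_-<g_+$, and $J=\{\delta:(\delta,0)\in\Omega\}$ is an interval containing $0$.

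Every open convex neighborhood of the origin in $\{|\gamma|<\pi\}$ is admissible, including the spaces $\mathcal T_2$ and $\mathcal T_3$ of [1]. We call $(g_-(\delta),g_+(\delta))$ the *slice* at $\delta$ and define the margin

$$\ell(\delta,\gamma)=\min\{g_+(\delta)-\gamma,\ \gamma-g_-(\delta)\}.$$

The set $I_+=(I\setminus J)\cap(0,\infty)$ is either empty or an interval $[a,\sup I)$. By connectedness, its slices all lie in $(0,\pi)$ or all lie in $(-\pi,0)$.

*b) Composite Lyapunov functions.* As in [1], a *strict CLF* is a $C^1$, positive definite, proper function on $\{\rho\ge0\}\times\Omega$ whose derivative along (1) can be made negative at every point except the origin. Throughout, $\mathcal V$ is any $C^1$, positive definite, radially unbounded function on $[0,\infty)^2$ whose two partial derivatives are positive away from the origin. The composite CLFs of [1] have the form $\mathcal V(\rho^2,W(q))$.

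*c) Distance overshoot.* The *overshoot* of a stabilizing feedback is

$$\Lambda=\sup\frac{\rho(t)}{\rho(0)}\in[1,\infty],$$

with the supremum taken over all solutions and all $t\ge0$. By time invariance, $\rho(t_2)\le\Lambda\rho(t_1)$ whenever $t_1\le t_2$.

For admissible $\Omega$, define on $I\setminus J$

$$m(\delta)=\begin{cases}\cot g_+(\delta),&\delta>0,\\ -\cot g_-(\delta),&\delta<0,\end{cases}$$

with $m=-\infty$ when the argument of the cotangent is a multiple of $\pi$. On $I_+$, the value $m(\delta)$ is the infimum of $\cot\gamma$ over the slice. The map $m$ is continuous into $[-\infty,\infty)$. Set

$$\boxed{\ \Lambda^*(\Omega)=e^{L},\qquad L=\sup_{[b,c]\subset I\setminus J}\int_b^c m(\delta)\,d\delta\ } \tag{3}$$

where $b=c$ is allowed and $L=0$ if $I=J$. Thus $L\in[0,\infty]$.

## III. Sharp Bounds on the Distance Overshoot

In this section we show that (3) is the infimal overshoot, both among range-free and among regular stabilizing feedbacks.

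### A. Area-based lower bound

By (2), the change in $\ln\rho$ is a line integral in the $(\delta,\gamma)$-plane. Each small counterclockwise loop reduces $\rho$, as in a parallel parking maneuver. The next lemma bounds what can be done without loops.

**Lemma 1.** Let $n$ be an integer, $b<c$, and $g:[b,c]\to(n\pi,(n+1)\pi]$ continuous. Consider a trajectory of (1) on $[t_1,t_2]$ along which $q$ is injective and $n\pi<\gamma<g(\delta)$. Suppose $\delta(t_1)=c$, $\delta(t_2)=b$, and $b<\delta(t)<c$ in between. Then

$$\ln\frac{\rho(t_2)}{\rho(t_1)}>\int_b^c\cot g(\delta)\,d\delta,$$

where $\cot((n+1)\pi)$ is read as $-\infty$.

*Proof.* By compactness, there is a $C^1$ function $\tilde g<g$ on $[b,c]$ whose graph lies strictly above the arc $q([t_1,t_2])$. Follow the arc, go up the line $\delta=b$ to the graph of $\tilde g$, follow that graph to $\delta=c$, and go down to $q(t_1)$.

This path is a rectifiable Jordan curve in the strip $n\pi<\gamma<(n+1)\pi$. Points above the graph are exterior to it, and the graph is traversed from left to right. The curve is therefore clockwise. If $D$ is its interior, (2) and Green's theorem give

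$$\ln\frac{\rho(t_2)}{\rho(t_1)}-\int_b^c\cot\tilde g\,d\delta=\oint(-\cot\gamma)\,d\delta=\iint_D\frac{d\delta\,d\gamma}{\sin^2\gamma}>0.$$

Since $\cot\tilde g>\cot g$, the claim follows. ∎

**Theorem 1.** Let $\Omega$ be admissible. Every range-free or regular feedback that is stabilizing on $\mathcal S_\Omega$ satisfies

$$\ln\Lambda>\int_b^c m(\delta)\,d\delta\quad\text{for all }[b,c]\subset I\setminus J\text{ with }b<c. \tag{4}$$

In particular, $\Lambda\ge\Lambda^*(\Omega)$.

*Proof.* First let the feedback be range-free. No solution has $q(t')=q(t'')\ne0$ with $t'<t''$. Otherwise we could repeat this piece of $q$ periodically, rescaling $\rho$ at each repetition. The result would be a closed-loop solution whose angles do not converge to zero.

By the mirror symmetry, assume $[b,c]\subset I_+$. Take a solution with $\delta_0=c$. Since $\delta(t)\to0$, there is a first time $t_2$ at which $\delta=b$. Let $t_1$ be the last earlier time at which $\delta=c$. Lemma 1 applies with $g=g_+$ and $n\in\{-1,0\}$, and it gives (4). Of the stability estimate, we have used only the convergence $q(t)\to0$.

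Now let the feedback be regular, and consider the range-free law $(u,\tilde\omega)(0,q)$. By continuous dependence, its angular solution $\bar q$ from $q_0$ is the limit of the original angular solutions from $(\rho_0,q_0)$ as $\rho_0\to0$. The convergence is uniform on compact subintervals of the interval of existence of $\bar q$. Hence $|\bar q(t)|_\Omega\le\beta(|q_0|_\Omega,t)$, so $\bar q$ exists for all $t\ge0$ and converges to zero.

The inequality $-\int_0^t u\cos\gamma\,d\tau\le\ln\Lambda$ also passes to the limit. The range-free law therefore has overshoot at most $\Lambda$, and the first part applies to it. ∎

### B. Design that approaches the bound

Lemma 1 suggests that, over $I_+$, the vehicle should move only near the upper end of each slice. Elsewhere it should pivot in place. Over $J$ it can drive toward the target with decreasing distance. The two regimes meet at the boundary point $(a,0)$, where $\cot\gamma$ is unbounded. We join them inside a cusp thin enough to make the added cost small.

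We first replace $m$ by a finite majorant.

**Lemma 2.** Suppose $L<\infty$ and $I_+\ne\emptyset$. For each $\varepsilon>0$ there is a continuous $\tilde m:I_+\to\mathbb R$ such that $\tilde m>m$ and $\int_b^c\tilde m\le L+4\varepsilon$ for all $[b,c]\subset I_+$.

*Proof.* Divide $I_+$ into consecutive compact intervals $K_1,K_2,\dots$ with $\int_{K_j}\max\{m,0\}\le\varepsilon$. Put $p_j=\max\{\int_{K_j}m,\,-L\}$. Any sum of consecutive $p_j$ is at most $L$. Indeed, if $r$ of its terms equal $-L$, the others form at most $r+1$ blocks, each contributing at most $L$.

By monotone convergence, there are $n_j>0$ with $\int_{K_j}\max\{m,-n_j\}\le p_j+2^{-j}\varepsilon$. Choose a continuous function $n$ with $n\ge n_j$ on $K_j$, and set

$$\tilde m=\max\{m,-n\}+\varepsilon e^{a-\delta}.$$

In the integral of the first term over $[b,c]$, the complete intervals $K_j$ contribute at most $L+\varepsilon$ and the incomplete ones at most $2\varepsilon$. The second term contributes at most $\varepsilon$. ∎

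We also use two published results for a locally Lipschitz vector field $F$ on $\Omega$.

- **(F1)** [18, Thm. 4.17]. If the origin is asymptotically stable with region of attraction $\Omega$, there is a smooth, positive definite, proper $W$ on $\Omega$ with $L_FW$ negative definite.
- **(F2)** [19, Thm. B.1]. Let $\phi_1$ be locally Lipschitz and $p$ continuous, with $L_F\phi_1\le p$ almost everywhere. For every $\varepsilon>0$ and every continuous $\eta>0$, there is a smooth $\phi_2$ with $|\phi_2-\phi_1|<\varepsilon$ and $L_F\phi_2\le p+\eta$.

**Theorem 2.** Let $\Omega$ be admissible, $\Lambda^*(\Omega)<\bar\Lambda<\infty$, and $k_1>0$. There exist a smooth range-free feedback, a smooth $\phi:\Omega\to[0,\ln\bar\Lambda]$, and a smooth, positive definite, proper $W$ on $\Omega$ such that, with $R=\rho e^{\phi(q)}$,

$$\dot R=-k_1R,\qquad \dot W<0\ \text{ for }q\ne0. \tag{5}$$

The feedback is stabilizing on $\mathcal S_\Omega$ and gives $\rho(t)\le\bar\Lambda e^{-k_1t}\rho_0$. Furthermore, all composite functions $\mathcal V(R^2,W)$ are strict CLFs.

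*Proof.* Fix $\varepsilon>0$ with $L+8\varepsilon\le\ln\bar\Lambda$, and $d\in(0,\pi/4)$ with $[-2d,2d]^2\subset\Omega$. Objects defined below for $\delta>0$ are defined for $\delta<0$ by the mirrored construction.

*Step 1: Steering.* A partition of unity gives a smooth $h_0:J\to\mathbb R$ with graph in $\Omega$ such that

$$h_0(\delta)=-\delta\ \text{ for }|\delta|\le d,\qquad 0<-h_0(\delta)\operatorname{sgn}\delta<\pi/2\ \text{ for }\delta\ne0.$$

If $I_+$ is empty, set $h(\delta,\gamma)=h_0(\delta)$ and $\mu(\delta)=0$ for $\delta\ge0$.

Otherwise $I_+=[a,\sup I)$ with $a>2d$. Take $\tilde m$ from Lemma 2. In each slice over $I_+$, the condition $\cot\gamma<\tilde m(\delta)$ selects a nonempty open interval. A partition of unity therefore gives a smooth $h_1$ on a neighborhood of $I_+$, with graph in $\Omega$, such that $\cot h_1<\tilde m$ on $I_+$.

Choose $0<\kappa<\min\{d,\varepsilon/2\}$ so that $h_1$ is defined on $[a-\kappa,a]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For $\delta\ge0$ define

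$$h(\delta,\gamma)=\chi(\tau)h_0(\delta)+(1-\chi(\tau))h_1(\delta),\qquad \tau=\frac{a-\delta}{\kappa\sin^2\gamma},$$

with $h=h_0$ when $\gamma=0$. Points of $\Omega$ with $\gamma=0$ have $\delta<a$, so $h=h_0$ near them. Near points with $\delta\ge a$ we have $h=h_1$. Hence $h$ is well defined and smooth on $\Omega$. Define also

$$\mu(\delta)=\begin{cases}0,&0\le\delta\le a-\kappa,\\ \sqrt{\kappa/(a-\delta)},&a-\kappa<\delta<a,\\ \tilde m(\delta),&\delta\in I_+.\end{cases}$$

In both cases, $\mu$ is lower semicontinuous and locally integrable, and its integral over every compact interval is at most $L+5\varepsilon$. The function $h$ has three properties.

- **(a)** $h=-\delta$ for $|\delta|\le d$.
- **(b)** If $\gamma=h(\delta,\gamma)$ and $\delta>0$, then $\gamma\ne0$ and $\cot\gamma<\mu(\delta)$.
- **(c)** For each compact interval $K$ contained in $J$ or in $I\setminus J$, there is $\ell_K>0$ with $\ell(\delta,h(\delta,\gamma))\ge2\ell_K$ whenever $\delta\in K$.

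Property (a) holds because $a-d>\kappa$. Property (b) is immediate when $\delta\ge a$ or $h=h_0$. In the remaining case $0<a-\delta<\kappa\sin^2\gamma$, so $\cot\gamma\le1/|\sin\gamma|<\mu(\delta)$. Property (c) follows from compactness and the concavity of $\ell$ in $\gamma$.

The steering law is $\tilde\omega=\gamma-h(\delta,\gamma)$.

*Step 2: Forward velocity.* Let $Z=\{\gamma=h(\delta,\gamma)\}$, which is closed in $\Omega$. Consider the open subsets of $\Omega$

$$\begin{aligned}G_0&=\{|\delta|<2d,\ |\gamma|<2d,\ |\gamma+\delta|<d\},\\ G_+&=\{\delta>d,\ \gamma\ne0,\ \cot\gamma<\mu(\delta)\},\\ N&=\{|\gamma-h(\delta,\gamma)|<\ell(\delta,\gamma)\}.\end{aligned}$$

Let $G_-$ be the counterpart of $G_+$ for $\delta<-d$, and $G=G_0\cup G_+\cup G_-$. By (a) and (b), $Z\subset G\cap N$.

Points of $G_0$ with $|\delta|>d$ satisfy $\delta\gamma<0$ and lie in $G_+\cup G_-$. We may thus define a locally constant sign on $G$ by $\sigma=1$ on $G_0$ and $\sigma=-\operatorname{sgn}(\delta\gamma)$ on $G_\pm$. Take a smooth $\psi:\Omega\to[0,1]$ that equals $1$ on $Z$ and is supported in $G\cap N$. Set $u=\sigma\psi/2$ on $G$ and $u=0$ elsewhere. Denote the resulting smooth angular vector field by $F$.

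*Step 3: Convergence.* By construction, $\delta\dot\delta\le0$ for $|\delta|\ge d$. Along a maximal solution, $\delta$ therefore either stays in a compact interval $K\subset I\setminus J$, or stays from some time on in a compact interval $K\subset J$.

On $N$ we have $\ell(\delta,h)<2\ell(\delta,\gamma)$. By (c), a point with $\delta\in K$ and $\ell(\delta,\gamma)<\ell_K$ lies outside $N$. At such a point $\dot\delta=0$, and $\dot\gamma=h-\gamma$ points away from the nearer end of the slice. Thus $\ell$ increases whenever it is below $\ell_K$. Every forward orbit consequently remains in a compact subset of $\Omega$.

An equilibrium must lie in $Z$, where $u\ne0$, so it has $\gamma=0$. By (a) and (b), it is the origin.

Suppose $|\delta(t)|\ge d$ for all $t$. Then $\delta$ converges monotonically, and the limit set of the orbit is a compact invariant subset of a vertical line. Its highest point is an equilibrium other than the origin, which is impossible. Hence every orbit enters $\{|\delta|<d\}$ and then stays in $\{|\delta|\le d\}$.

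In this strip, put $z=\gamma+\delta$ and $\nu=u\sin\gamma/\gamma\in[0,1/2]$, with $\nu=u$ at $\gamma=0$. Then $\dot\delta=\nu(z-\delta)$ and $\dot z=-z+\nu(z-\delta)$, so

$$\frac12\frac{d}{dt}(\delta^2+z^2)=-\nu\delta^2-(1-\nu)z^2.$$

The right side is negative definite because $\nu>0$ where $z=0$. The origin is thus asymptotically stable with region of attraction $\Omega$, and (F1) supplies $W$.

*Step 4: Overshoot.* For $|\delta|\le d$ we have $u\cos\gamma\ge0$, so $\rho$ does not increase. For $\delta>d$, the input $u$ vanishes outside $G_+$, and (2) gives

$$\frac{d}{dt}\ln\rho\le\mu(\delta)|\dot\delta|.$$

Since $\delta$ is monotone there, a change of variables, together with its mirrored version, shows that

$$0\le\phi_0(q_0):=\sup_{t\ge0}\ln\frac{\rho(t)}{\rho_0}\le L+5\varepsilon.$$

*Step 5: Lyapunov functions.* The entry time into $\{|\delta|<d\}$ is locally bounded in $q_0$. Locally, then, the supremum defining $\phi_0$ can be taken over a fixed compact time interval, so $\phi_0$ is locally Lipschitz. It vanishes for $|\delta|\le d$. Moreover, $\ln\rho+\phi_0(q)$ is nonincreasing along solutions, so $L_F\phi_0\le u\cos\gamma$ almost everywhere.

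Define

$$\phi_1=\phi_0+\frac{\varepsilon W}{1+W},\qquad 2\eta=-\frac{\varepsilon L_FW}{(1+W)^2}+\max\Big\{0,1-\frac{|\delta|}{d}\Big\}u\cos\gamma.$$

The function $\eta$ is continuous and positive on $\Omega$, including at the origin, where $u=1/2$. Also, $L_F\phi_1\le u\cos\gamma-2\eta$ almost everywhere. Take $\phi_2$ from (F2) and set $\phi=\phi_2+\varepsilon$. Then

$$0\le\phi\le L+8\varepsilon,\qquad r:=u\cos\gamma-L_F\phi>0,\qquad \dot R=-rR.$$

Multiplying both $u$ and $\tilde\omega$ by the smooth positive function $k_1/r$ gives (5).

Since $\rho\le R\le\bar\Lambda\rho$, the exponential bound on $\rho$ follows. The function $W$ gives a $\mathcal{KL}$ bound on $|q|_\Omega$. Finally, (5) makes the derivative of $\mathcal V(R^2,W)$ negative definite on $\{\rho\ge0\}\times\Omega$. ∎

Whenever $\Lambda^*(\Omega)$ is finite, the composite construction of [1] thus survives with $\rho$ replaced by a distorted distance $R$. Theorem 1 shows that the distortion cannot be smaller than $\Lambda^*(\Omega)$. As with the barrier laws of [1], the inputs may be unbounded near the boundary of $\Omega$.

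## IV. Barrier CLFs without Overshoot

The equality $\Lambda^*(\Omega)=1$ does not imply that a continuous feedback attains $\Lambda=1$. The next result decides when one does. It assumes nothing about the feedback as $\rho\to0$.

**Theorem 3.** For admissible $\Omega$ and $k_1>0$, the following statements are equivalent.

1. Some feedback that is continuous on $\mathcal S_\Omega$ is stabilizing there with $\Lambda=1$.
2. For each $\delta\in I\setminus\{0\}$, the slice at $\delta$ contains a $\gamma$ with $0<-\gamma\operatorname{sgn}\delta<\pi/2$.
3. The law $v=k_1\rho\cos\gamma$ with some smooth $\tilde\omega(\delta,\gamma)$ is stabilizing on $\mathcal S_\Omega$, and there is a smooth $W$ for which all $\mathcal V(\rho^2,W)$ are strict CLFs.

*Proof.* Statement 3 implies statement 1 because $\dot\rho=-k_1\rho\cos^2\gamma$.

*1 implies 2.* Since $\Lambda=1$, we have $u\cos\gamma\ge0$ everywhere. By continuity, $u=0$ where $|\gamma|=\pi/2$. At those points $\tilde\omega\ne0$, since $\mathcal S_\Omega$ contains no equilibrium.

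Call a connected component $C$ of $\Omega\cap\{|\gamma|=\pi/2\}$ a *gate*. On the connected set $\{\rho>0\}\times C$, the rate $\dot\gamma$ has a fixed sign, so $C$ can be crossed in only one direction. As a crosscut of the simply connected set $\Omega$, the gate divides $\Omega$ into two components. A solution that starts in the component containing the origin never meets $C$, because it could not return.

Suppose statement 2 fails, by symmetry at some $\delta>0$. Then $g_-(\delta)\ge0$ or $g_+(\delta)\le-\pi/2$.

In the first case, $g_-\ge0$ on $I_+$ and $g_-(a)=0$. Start at $(a,\gamma_0)\in\Omega$ with $0<\gamma_0<\pi/2$. This point is joined to the origin within $\Omega\cap\{|\gamma|<\pi/2\}$, so the solution meets no gate. Whenever $\delta\ge a$, it therefore lies in the open strip $0<\gamma<\pi/2$, where $\dot\delta\ge0$. Hence $\delta\ge a$ forever, contradicting convergence.

In the second case, let $a'$ be the smallest positive number with $g_+(a')=-\pi/2$. The slice at $a'$ meets no gate. Start in this slice. The initial point is joined to the origin within $\Omega\cap\{\delta\le a'\}$, so the solution meets no gate lying in $\{\delta>a'\}$. As long as $\gamma<-\pi/2$, we have $\dot\delta\ge0$, so $\gamma$ could reach $-\pi/2$ only at such a gate. Hence $\delta\ge a'$ forever, again a contradiction.

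*2 implies 3.* By a partition of unity, choose a smooth $h:I\to\mathbb R$ with graph in $\Omega$, equal to $-\delta$ near zero, and with $0<-h\operatorname{sgn}\delta<\pi/2$ for $\delta\ne0$. Let $A:I\to[0,\infty)$ be smooth and proper, with $A(0)=0$ and $\delta A'(\delta)>0$ for $\delta\ne0$. Let $B\ge1/\ell$ be smooth on $\Omega$. We use an integral barrier function of the kind found in [20]:

$$W(\delta,\gamma)=A(\delta)+\int_{h(\delta)}^{\gamma}(s-h(\delta))B(\delta,s)\,ds.$$

This function is smooth and positive definite. On a compact interval $K\subset I$, we have $\ell(\delta,h(\delta))\ge2\ell_K$ for some $\ell_K>0$. Where $\ell(\delta,\gamma)<\ell_K$, the integral is at least $\ell_K\ln(\ell_K/\ell(\delta,\gamma))$. Thus $W$ is proper.

Since $\partial W/\partial\delta=A'$ on the graph of $h$, the quotient

$$P=\frac{(\partial W/\partial\delta)\sin2\gamma-A'\sin2h}{\gamma-h}$$

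extends smoothly to $\Omega$. With $u=k_1\cos\gamma$ and

$$\tilde\omega=\gamma-h+\frac{k_1P}{2B}, \tag{6}$$

we obtain

$$\dot W=\frac{k_1}{2}A'\sin2h-B(\gamma-h)^2,$$

which is negative definite. Together with $\dot\rho=-k_1\rho\cos^2\gamma$, this makes the derivative of every $\mathcal V(\rho^2,W)$ negative definite on $\{\rho\ge0\}\times\Omega$. The $\mathcal{KL}$ estimate follows. ∎

On admissible sets, the velocity law of [1] therefore loses nothing: if any continuous static feedback stabilizes without overshoot, so does one built on that law. The controller (6) is a backstepping law that confines both angles, a combination which [1] and [6] obtain only through passivity.

## V. Comparing Maneuvers in a Heading Corridor

We now add the constraint $|\theta|<\alpha$, with $\alpha>0$, to the space $\mathcal T_3$ of [1]:

$$\Omega_\alpha=\{|\delta|<\pi,\ |\gamma|<\pi,\ |\delta-\gamma|<\alpha\}.$$

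*a) Static feedback.*

**Corollary 1.** Among range-free or regular feedbacks that are stabilizing on $\mathcal S_{\Omega_\alpha}$, the infimal overshoot is

$$\boxed{\ \Lambda^*(\Omega_\alpha)=\begin{cases}1/\sin2\alpha,&\alpha<\pi/4,\\ 1,&\alpha\ge\pi/4.\end{cases}\ }$$

For $\alpha<\pi/4$ it is not attained. A continuous stabilizing feedback with $\Lambda=1$ exists if and only if $\alpha\ge\pi$.

*Proof.* Here $I\setminus J=\{\alpha\le|\delta|<\pi\}$. On this set, $m=\cot(|\delta|+\alpha)$ if $|\delta|+\alpha<\pi$, and $m=-\infty$ otherwise. Thus $m>0$ exactly when $\alpha\le|\delta|<\pi/2-\alpha$. For $\alpha<\pi/4$,

$$L=\int_\alpha^{\pi/2-\alpha}\cot(\delta+\alpha)\,d\delta=-\ln\sin2\alpha.$$

Theorems 1 and 2 give the infimum, and (4) excludes its attainment. Statement 2 of Theorem 3 holds exactly when $\alpha\ge\pi$. ∎

The limiting maneuver starts at $\delta=\pi/2-\alpha$. The vehicle pivots to $\theta=-\alpha$, backs along a straight line until $\delta=\alpha$, pivots again, and drives in. Along the line, $\rho\sin\gamma$ is constant while $\gamma$ falls from $\pi/2$ to $2\alpha$. In a corridor of $\pm5^\circ$, every feedback covered by Theorem 1 takes the vehicle, from some initial state, more than $5.7$ times as far from the target as it started.

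The same tradeoff holds when no corridor is imposed.

**Corollary 2.** Let a range-free feedback be stabilizing on $\mathcal S_\Omega$ with overshoot $\Lambda<\infty$, where $\Omega$ need not be admissible. Every solution with $|\delta_0|\ge\pi/2$ satisfies

$$\sup_{t\ge0}|\theta(t)|\ge\tfrac12\arcsin(1/\Lambda).$$

*Proof.* Otherwise choose $\alpha$ with $\sup|\theta|<\alpha<\frac12\arcsin(1/\Lambda)$, and assume $\delta_0>0$ by symmetry. As in Theorem 1, the solution contains an injective angular arc crossing from $\delta=\pi/2-\alpha$ to $\delta=\alpha$. On this arc, $0<\gamma<\delta+\alpha$. Lemma 1 gives $\Lambda>1/\sin2\alpha$, a contradiction. ∎

*b) Feedback with a relay.* A logic state allows the angular trajectory to cross itself.

**Theorem 4.** Let $0<\alpha<\pi/4$ and $\bar\Lambda>1$. There is a hybrid feedback with three modes, whose inputs $(u,\tilde\omega)$ and switching rules are independent of $\rho$, with the following property. From every state in $\mathcal S_{\Omega_\alpha}$, the solution started in a fixed initial mode remains in that set, converges to $\rho=\delta=\gamma=0$, and satisfies $\rho(t_2)\le\bar\Lambda\rho(t_1)$ for all $t_1\le t_2$.

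*Proof.* Put $w=\alpha/4$. The mode is $j\in\{-1,0,1\}$, initially $1$. As soon as $|\delta|\le3w$, the controller switches permanently to mode $0$. In this mode it applies the law of Theorem 3 for the set $\{|\delta|<\alpha,\ |\theta|<\alpha\}$, which satisfies statement 2. The state then converges with nonincreasing $\rho$.

By symmetry, it remains to define the law for $\delta>3w$. Let $\omega=j$, where $j$ is set to $-1$ when $\theta\ge2w$ and to $1$ when $\theta\le0$. Let $u=0$ for $\theta\notin[0,2w]$. For $\theta\in[0,2w]$ we have $w<\gamma<\pi$, and we choose $u$ so that

$$\dot\delta=\lambda(\theta-w-p(\delta)),\qquad\lambda>0.$$

Here $p$ is smooth with values in $[p_0,2w]$, where $p_0=(w^2\tan w)/6$. It equals $p_0$ for $\delta\le5\pi/8$ and $2w$ for $\delta\ge3\pi/4$.

The vehicle first pivots within its slice until $\theta\in[0,2w]$. Thereafter $\theta$ is a triangular wave of period $4w$. While $\delta\ge3\pi/4$, we have $\dot\delta\le-\lambda w$ and $\gamma>\pi/2$, so $\rho$ decreases. Hence $\delta$ enters $[3w,3\pi/4]$ and can leave it only at $3w$.

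On that interval, $\dot\delta$ and $\dot\rho/\rho$ are uniformly $O(\lambda)$. Over any full period starting at polar angle $\delta$, the increments are

$$\Delta\delta=-4w\lambda p(\delta)+O(\lambda^2),$$

$$\Delta\ln\rho=-2\lambda\int_0^{2w}(\theta-w-p(\delta))\cot(\delta-\theta)\,d\theta+O(\lambda^2),$$

with uniform remainders. Since $\partial_\theta\cot(\delta-\theta)\ge1$,

$$\int_0^{2w}(\theta-w)\cot(\delta-\theta)\,d\theta\ge\frac{2w^3}{3}.$$

The cotangent is at most $\cot w$, and it is negative when $\delta\ge5\pi/8$. Therefore

$$p(\delta)\int_0^{2w}\cot(\delta-\theta)\,d\theta\le2wp_0\cot w=\frac{w^3}{3}.$$

For small $\lambda$, both increments are thus bounded above by negative constants. It follows that $\delta$ reaches $3w$ in finite time and that $\ln\rho$ rises by at most $O(\lambda)$ between any two instants. Taking $\lambda$ small enough completes the proof. ∎

The factor $1/\sin2\alpha$ is therefore a cost of the feedback structure, since the vehicle itself can avoid it. One case is not settled here: static feedback that depends on $\rho$ and is not regular. If such a feedback is continuous, Theorem 3 excludes $\Lambda=1$ for $\alpha<\pi$, but we do not know whether the full bound (3) holds.
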